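\documentclass{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rad}{\mathrm{rad}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Sensor of Edge Flow: Failure and Repair of Self-Stabilization near Flattest Minima with a Multiple Top Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

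\begin{document}

\maketitle

\begin{abstract}
Edge Flow models gradient descent with learning rate $\eta$ by a center, an oscillation direction, and an oscillation magnitude. The magnitude responds to a curvature reading, which we call the sensor. The model is defined with the sharpness as its sensor, but is implemented with the norm of a Hessian--vector product. We prove that the two are not interchangeable. We work on a manifold of minimizers, near a nondegenerate flattest point whose top Hessian eigenvalue is multiple and lies a small margin $\delta$ below $2/\eta$. The center starts close to the manifold and the direction close to the top eigenspace. Edge Flow as defined is expelled from a fixed neighborhood as soon as the initial sharpness exceeds $2/\eta$ by a constant times $\delta$. This holds for every fixed speed of the direction dynamics, and applies to an eight-parameter diagonal linear network. The implemented version converges from distances of order $\sqrt\delta$, as gradient descent does. A sensor that deliberately under-reads the curvature converges from a distance independent of $\delta$, in continuous time almost always to a stable minimizer, which gradient descent cannot do in general. The three regimes also hold for the discretization, Edge Gradient Descent.
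\end{abstract}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Dynamics & Converges from radius & Beyond that \\
\midrule
Sensor $S$ (as defined) & $c\,\delta$ & expelled if the overshoot exceeds $C\delta$ \\
Sensor $\|Hu\|$ (as implemented) & $c\sqrt\delta$ & \\
Sensor $2u^\top Hu-S$ & $c$ & \\
Gradient descent & $c\sqrt\delta$ & can fail from radius $C\sqrt\delta$ \\
\bottomrule
\end{tabular}
\caption{\textbf{The sensor decides whether Edge Flow self-stabilizes.} Behavior near a nondegenerate flattest minimizer with a multiple top eigenvalue and sharpness $2/\eta-\delta$. Here $H$ is the Hessian at the center, $S$ its largest eigenvalue, and $u$ the oscillation direction. Precise statements are in Section~\ref{sec:results}.}
\label{tab:teaser}
\end{table}

\section{Introduction}
\label{sec:intro}

Gradient descent (GD) with learning rate $\eta$ often survives in regions where the \emph{sharpness} $S$, the largest eigenvalue of the Hessian $H$, exceeds $2/\eta$ \citep{cohen2021}. The accepted explanation is \emph{self-stabilization} \citep{damian2023}: excess curvature excites an oscillation, and the oscillation pushes the iterates to a flatter place. Several continuous-time models describe this \emph{edge of stability}, including Central Flow \citep{cohen2025} and Rod Flow \citep{regis2026a,regis2026b}.

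The \emph{Edge Flow} of \citet{marion2026} is distinctive because it assigns the direction $u$ and the magnitude $x$ of the oscillation to separate equations. The direction runs a power method, while the magnitude grows at rate $S-2/\eta$. The feedback loop therefore \emph{acts} on the curvature $u^\top Hu$ along the current direction, but \emph{reads} the largest curvature over all directions. In the accompanying experiments, the reading is replaced by the cheaper quantity $\|Hu\|$. All three numbers agree when $u$ is a top eigenvector, and the model is motivated by the expectation that $u$ is fast enough to remain one.

This expectation is doubtful when several eigenvalues meet, as they commonly do in training \citep{cohen2025}. The top eigenvalue is then observed to overestimate the curvature along a fixed direction \citep{islamov2026}, and a formal expansion by \citet{berthier2026} explains why the fluctuations of GD persist. Rigorous local analyses include the bifurcation theory of \citet{gan2026}, the normal form near flat minima of \citet{macdonald2026}, and the averaging principles of \citet{triggiano2026}. These works are built around one oscillating direction. They also do not analyze Edge Flow, for which \citet{marion2026} leaves a proof of self-stabilization open. In GD the reading cannot be chosen separately from the action, so the following question arises only with Edge Flow:

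\begin{center}
\emph{Does it matter which curvature the magnitude equation reads?}
\end{center}

We answer it near a flattest point of a manifold of minimizers. Such a point is the last in its neighborhood to remain stable as $\eta$ increases. It is also a natural place for eigenvalues to meet, since minimizers of a largest eigenvalue are often multiple \citep{overton1988}.

\paragraph{Contributions.} We assume that the flattest point is nondegenerate (Assumption~\ref{ass:main}), has a multiple top eigenvalue, and is stable with a small margin $\delta$. Trajectories start close to the manifold and to the top eigenspace. Table~\ref{tab:teaser} summarizes the answer.

\begin{enumerate}
\item \textbf{Reading the sharpness destroys self-stabilization.} An overshoot of $C\delta$ is enough to expel Edge Flow from a fixed neighborhood, for every fixed speed of the direction and every orientation in the top eigenspace (Theorem~\ref{thm:over}). The failure persists under a weak drift along the manifold (Corollary~\ref{cor:drift}).

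\item \textbf{The implemented reading is safe.} With $\|Hu\|$ or $u^\top Hu$, the dynamics converge from radius $c\sqrt\delta$, like GD (Theorem~\ref{thm:exact}). Our results therefore do not contradict the experiments of \citet{marion2026}. They show that the simulated system and the defined one are different models.

\item \textbf{Under-reading improves on GD.} A reading below $u^\top Hu$, such as $2u^\top Hu-S$, gives convergence from a radius that does not shrink with $\delta$ (Theorem~\ref{thm:under}). For the flow and for a shifted discretization, the limit is almost always stable (Proposition~\ref{prop:ae}). GD has no such guarantee (Proposition~\ref{prop:gd}).
\end{enumerate}

\noindent The first and third results come from one inequality (Lemma~\ref{lem:energy}), whose mechanism is visible on a cubic loss (Section~\ref{sec:mechanism}).

\section{Edge Flow with a General Sensor}
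\label{sec:model}

This section describes the landscape and the dynamics, and then states the results.

\subsection{Setup and notation}

Let $L:\R^d\to\R$ be smooth, $H=\nabla^2L$, and $S=\lambda_1(H)$, where eigenvalues are listed in nonincreasing order. Let $\cM$ be a submanifold of minimizers: at each $y\in\cM$ we require $\nabla L(y)=0$, $H(y)\succeq0$, and $\ker H(y)=T_y\cM$. A point of $\cM$ is \emph{stable} if $S\le2/\eta$ there.

Fix $w_*\in\cM$ with $S_*=S(w_*)>0$, and let $k$ be the multiplicity of this eigenvalue. Near $w_*$, choose a smooth $d\times k$ matrix $U(w)$ whose orthonormal columns span the invariant subspace of the top $k$ eigenvalues of $H(w)$. The first-order motion of these eigenvalues along $\cM$ is described by a linear map into the symmetric $k\times k$ matrices,
\begin{equation}\label{eq:A}
\cA e=U(w_*)^\top\,\nabla^3L(w_*)[e]\,U(w_*),\qquad e\in T_{w_*}\cM .
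\end{equation}

\begin{assumption}[Nondegenerate flattest minimizer]\label{ass:main}
For some $c>0$, we have $S(y)\ge S_*+c\|y-w_*\|^2$ for all $y\in\cM$ near $w_*$. Moreover, the range of $\cA$ is the hyperplane $\{Z:\tr(P_*Z)=0\}$ for some $P_*\succ0$.
\end{assumption}

These are the usual conditions of quadratic growth, nondegeneracy and strict complementarity in eigenvalue optimization \citep{shapiro1995}. The \emph{margin} is $\delta=2/\eta-S_*$.

\paragraph{An example.} Consider the diagonal linear network
\begin{equation}\label{eq:network}
L(a,b)=\frac12\left\|\begin{pmatrix}1&1&4&4\\2&-2&2&-2\end{pmatrix}(a\odot b)-\begin{pmatrix}16\\0\end{pmatrix}\right\|^2,\qquad a,b\in\R^4 .
\end{equation}
It satisfies Assumption~\ref{ass:main} at $a=b=(2,2,1,1)$, with $k=2$ and $S_*=80$. The assumption, with $k=2$, survives small perturbations of the data and of the model (Appendix~\ref{app:network}).

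\subsection{Continuous-time and discrete-time formulations}

A state is a triple $(\bar w,u,x)\in\R^d\times\mathbb S^{d-1}\times(0,\infty)$, representing iterates that alternate between $\bar w\pm xu$. Write
\[
g=\tfrac12\big(\nabla L(\bar w+xu)+\nabla L(\bar w-xu)\big),\qquad q=u^\top H(\bar w)u .
\]

\begin{definition}[Sensor]
A \emph{sensor} $R$ is one of the functions
\[
R_\theta=q+\theta\,\big(S(\bar w)-q\big)\quad(\theta\in\R),\qquad R_{\mathrm{norm}}=\|H(\bar w)u\| .
\]
\end{definition}

\begin{definition}[Dynamics]
The \emph{flow} with sensor $R$ and speed $\gamma>0$ is
\begin{equation}\label{eq:flow}
\frac{d\bar w}{dt}=-g,\qquad \frac{du}{dt}=\gamma\,(H(\bar w)-qI)u,\qquad \frac{dx}{dt}=\big(R-\tfrac2\eta\big)x .
\end{equation}
The \emph{scheme} with sensor $R$, time step $\rho=\eta/K$ where $K>1$, and shift $s\ge0$ is
\begin{equation}\label{eq:scheme}
\bar w^+=\bar w-\rho g,\qquad u^+=\frac{(H(\bar w)+sI)u}{\|(H(\bar w)+sI)u\|},\qquad x^+=x\Big(1+\rho\big(R-\tfrac2\eta\big)\Big).
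\end{equation}
\end{definition}

\paragraph{Recovering Edge Flow.} Definitions 1 and 2 of \citet{marion2026}, Edge Flow and Edge Gradient Descent, use $R_1=S$, with $\gamma=2$ and $s=0$ respectively. Algorithm 1 of that paper uses $R_{\mathrm{norm}}$. It also puts a floor on $x$, which we omit throughout.

\paragraph{Initial states.} Let $u^\perp=u-U(\bar w)U(\bar w)^\top u$. A state is \emph{admissible} if
\[
\dist(\bar w,\cM)+\|u^\perp\|<x^2 .
\]
This is an open condition. It holds for every $x>0$ when the center is a minimizer and $u$ is a top eigenvector. The \emph{radius} of a state is $\rad=(\|\bar w-w_*\|^2+x^2)^{1/2}$, the root mean square distance from $\bar w\pm xu$ to $w_*$.

\subsection{Main results}
\label{sec:results}

Let Assumption~\ref{ass:main} hold. Fix a sensor, the parameter $\gamma$ or the pair $(K,s)$, and a smooth function $f:\R^d\to\R$. There are constants $\bar r,\bar\delta,c,C>0$, depending only on these data, such that the following statements hold \textbf{for every $\eta$ with $0\le\delta\le\bar\delta$ and every admissible initial state with $\rad_0\le\bar r$}. The three theorems apply to both the flow and the scheme.

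A trajectory is \emph{expelled} if its radius exceeds $\bar r$ at some time. It is \emph{captured} if it is not expelled, $x_t\to0$, and $\bar w_t$ converges to a point of $\cM$.

\begin{theorem}[Over-reading]\label{thm:over}
Let $k\ge2$ and $R=R_\theta$ with $\theta>0$. Consider the conditions
\begin{equation}\label{eq:trigger}
x_0>C\delta,\qquad S(\bar w_0)>\tfrac2\eta+C\delta,\qquad \lambda_k(H(\bar w_0))\ge\tfrac2\eta .
\end{equation}
\begin{enumerate}
\item[(a)] If $\theta=1$ and one of these conditions holds, the trajectory is expelled by time $C/x_0$. This remains true if the dynamics are run on $L+\alpha f$ with $0\le\alpha\le cx_0^2$.
\item[(b)] For any $\theta>0$, if one of these conditions holds, the trajectory is not captured at a stable minimizer.
\item[(c)] If $\rad_0\le c\delta$, the trajectory is captured at a stable minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact reading]\label{thm:exact}
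Suppose that the sensor is $R_0$ or $R_{\mathrm{norm}}$, or that $k=1$. If $\rad_0\le c\sqrt\delta$, the trajectory is captured, and $\rad_t\le C\,\rad_0$ for all $t$.
\end{theorem}

\begin{theorem}[Under-reading]\label{thm:under}
Let $k\ge2$ and $R=R_\theta$ with $\theta<0$. If $\rad_0\le c$, the trajectory is captured, and $\rad_t\le C\,\rad_0$ for all $t$.
\end{theorem}

Gradient flow also converges from a fixed neighborhood, but possibly to an unstable minimizer. The next statement shows that the systems above do enforce the threshold.

\begin{proposition}\label{prop:ae}
Consider the flow, or the scheme with $K>2$ and $s>0$. In Theorems~\ref{thm:exact} and~\ref{thm:under}, the limit is stable for all initial states outside a set of Lebesgue measure zero.
\end{proposition}

\paragraph{Comparison with GD.} The following elementary estimate serves as our yardstick. We claim no novelty for it, and prove it in Appendix~\ref{app:gd} for completeness.

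\begin{proposition}\label{prop:gd}
(a) If $\|w_0-w_*\|\le c\sqrt\delta$, then GD stays within $C\|w_0-w_*\|$ of $w_*$ and converges to a point of $\cM$.
(b) There is a loss satisfying Assumption~\ref{ass:main} with $k=2$ on which, if $0\le\delta\le1$ and $\|w_0-w_*\|>4\sqrt\delta$, GD stays bounded away from all stable minimizers.
\end{proposition}

When $k\ge2$, the sharpness grows linearly along some directions of $\cM$. Starting in such a direction, at a distance between $C\delta$ and $c\sqrt\delta$, GD makes a small excursion and converges, while Edge Flow is expelled. By Theorem~\ref{thm:exact}, this discrepancy is absent when $k=1$.

\paragraph{Adding a drift.} Progressive sharpening can be modeled by a loss $L+\alpha f$ with small $\alpha$. The oscillations then have natural size $\sqrt\alpha$ and natural timescale $1/\sqrt\alpha$ \citep{berthier2026}. Edge Flow already fails at these scales.

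\begin{corollary}\label{cor:drift}
Let $k\ge2$, $\dim\cM\ge k(k+1)/2$, $R=S$, and fix a sufficiently small $\delta>0$. There is $w_\circ\in\cM$, within $\bar r/2$ of $w_*$, at which the top $k$ eigenvalues of $H$ equal $2/\eta$. Fix $A\ge C$ and a unit top eigenvector $u_0$ of $H(w_\circ)$, and set $x_0=A\sqrt\alpha$. On $L+\alpha f$ with $\alpha>0$ small, the trajectory from $(w_\circ,u_0,x_0)$ is expelled by time $T=C/x_0$. During its first $T/\eta$ steps, GD from $w_\circ+x_0u_0$ stays within $O(\sqrt\alpha)$ of $w_\circ$.
\end{corollary}

\section{The Mechanism on a Cubic Loss}
\label{sec:mechanism}

This section gives explicit solutions and intuition. The proofs of the three theorems do not depend on it. Identify $\R^2$ with $\mathbb C$, write $z^*$ for the conjugate, and let
\begin{equation}\label{eq:cubic}
L(\xi,z)=\tfrac12|\xi|^2+\tfrac12\operatorname{Re}(z^*\xi^2),\qquad \xi,z\in\mathbb C .
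\end{equation}
On $\cM=\{\xi=0,\ |z|<1\}$ the nonzero eigenvalues are $1\pm|z|$, so Assumption~\ref{ass:main} holds at the origin with $k=2$ and $P_*=I$. States with center $(0,z)$ and direction $(e^{i\phi/2},0)$ form an invariant set of the flow. On it, $S=1+|z|$, $q=1+\operatorname{Re}(ze^{-i\phi})$, and
\[
\dot z=-\tfrac12x^2e^{i\phi},\qquad \dot\phi=2\gamma\operatorname{Im}(ze^{-i\phi}),\qquad \dot x=(R-1-\delta)x .
\]

\paragraph{The error of the sensor is a source of energy.} These equations give
\begin{equation}\label{eq:balance}
\frac{d}{dt}\Big(|z|^2+\frac{x^2}2\Big)=x^2\,(R-q-\delta).
\end{equation}
For $R_\theta$ the right-hand side is $x^2(\theta(S-q)-\delta)$. The outcome thus depends on the \emph{lag} $S-q$.

\paragraph{The lag is of first order.} To hold $z$ at the origin, an oscillation would have to push equally along two orthogonal directions. A single direction cannot, and $z$ always moves at speed $x^2/2$. The direction turns at a rate of at most $2\gamma|z|$, which vanishes at the origin. The two motions balance on a circle of radius $|z|=x/(2\sqrt\gamma)$, where $e^{i\phi}$ trails $z$ by a right angle and the lag equals $|z|$. Indeed, for $R=S$ and $\delta>0$,
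\[
z=i\delta e^{i\phi},\qquad \phi=2\gamma\delta t,\qquad x=2\sqrt\gamma\,\delta
\]
is a periodic solution. Heuristically, at larger magnitudes the lag beats the margin in \eqref{eq:balance}, and $\dot x$ is of order $x^2$.

\paragraph{An explicit blow-up.} The effect also occurs without a flattest point. Add $\frac12\sigma n|\xi|^2$ to \eqref{eq:cubic}, where $n$ is a new real parameter and $\sigma>0$. With $h=1+\sigma n-2/\eta$ and $R=S$, we get $\dot h=-\sigma^2x^2/2$ and $\dot x=(h+|z|)x$ as long as $S>0$. Suppose that $\gamma\ge1/2$ and $8\gamma\sigma^2\le1$. Let $b\in(0,1]$ solve $2\gamma b^2-b+\sigma^2=0$, and let $\cos\psi=-b$. Substitution shows that
\[
m=\frac1{2\gamma b\,(T-t)},\quad z=me^{i(\phi+\psi)},\quad x=2\sqrt\gamma\,m,\quad h=-\frac{\sigma^2m}b,\quad \dot\phi=2\gamma m\sin\psi
\]
is a solution. It emerges from the threshold at $t=-\infty$ and diverges at time $T$. For Edge Flow, where $\gamma=2$, it exists for all $\sigma\le1/4$.

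\section{Derivation of the Three Regimes}
\label{sec:proofs}

We treat the flow and the scheme together. For the flow, $\D F$ is the right derivative of $F$ and $F^+=F$. For the scheme, $\D F=(F^+-F)/\rho$, and time integrals are sums weighted by $\rho$. In both cases $\D(FG)=F\,\D G+G^+\D F$, and $\D\psi(F)=\psi'(F)\,\D F+O(\|\D F\|^2)$ for smooth $\psi$.

The dynamics are run on $L+\alpha f$, with $\alpha=0$ except in Theorem~\ref{thm:over}(a). The objects $H$, $U$ and $\cM$ always refer to $L$. Estimates are made as long as
\begin{equation}\label{eq:standing}
\rad\le\bar r\qquad\text{and}\qquad\alpha\le\omega x^2 .
\end{equation}
The constants in these estimates do not depend on $\bar r,\bar\delta,\omega$, which are chosen small at the end. We write $\asymp$ for equality up to constant factors.

\subsection{Reduction to the slow variables}

Let $M=U^\top HU$. We split $\cM$ into directions $n$ that keep the top eigenvalues together and directions $z$ that separate them.

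\begin{lemma}\label{lem:coord}
There are coordinates $(n,z)$ on $\cM$, centered at $w_*$, with $z\in\R^{k(k+1)/2-1}$, in which the inverse metric is $\operatorname{diag}(G(n),I)+O(\|z\|)$ with $G\succ0$, and
\begin{equation}\label{eq:M}
M=(S_*+a(n))I+\cA_nz+O(\|z\|^2).
\end{equation}
Here $a(n)\asymp\|\nabla a(n)\|^2\asymp\|n\|^2$, and the linear map $\cA_n$ is smooth in $n$. If $k\ge2$, then for all $z$ and all unit $v\in\R^k$,
\begin{equation}\label{eq:geom}
\lambda_1(\cA_nz)\ge c\|z\|,\qquad \lambda_k(\cA_nz)\le0,\qquad \|\cA_n^*(vv^\top)\|\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Since $M(w_*)$ is scalar, the differential of $M|_\cM$ at $w_*$ is $\cA$. Its range is a hyperplane that does not contain $I$, so the traceless part of $M|_\cM$ is a submersion at $w_*$. Its zero set $\cN$ is a submanifold with $T_{w_*}\cN=\ker\cA$. Take coordinates $n$ on $\cN$, and tubular coordinates $z$ in an orthonormal normal frame. This gives the form of the metric and \eqref{eq:M}. Quadratic growth gives $\nabla a(0)=0$ and $\nabla^2a(0)\succ0$.

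The map $\cA_0$ is a bijection onto $\{Z:\tr(P_*Z)=0\}$. As $P_*\succ0$, each nonzero matrix in this hyperplane has eigenvalues of both signs. The kernel of $\cA_0^*$ is $\R P_*$, which contains no matrix of rank one when $k\ge2$. Compactness and continuity give \eqref{eq:geom} for small $n$.
\end{proof}

Let $y$ be the point of $\cM$ nearest to $\bar w$, with coordinates $(n,z)$. Let $v$ be the normalization of $U(\bar w)^\top u$, and set
\[
h=a(n)-\delta,\qquad b=\cA_n^*(vv^\top),\qquad p=\langle b,z\rangle,\qquad \lambda=\lambda_1(\cA_nz),\qquad r=\sqrt{x^2+\|z\|^2}.
\]
Note that $p=v^\top(\cA_nz)v\le\lambda$. When $k=1$ there is no variable $z$, and $p=\lambda=0$. For the sensor $R_{\mathrm{norm}}$ we put $\theta=0$.

\begin{lemma}\label{lem:reduce}
From an admissible state, as long as \eqref{eq:standing} holds, the quantities $\|\bar w-y\|$, $\|u^\perp\|$ and $\|\D\bar w\|$ are $O(x^2)$, and
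\begin{align}
\D z&=-\tfrac12x^2b+O(x^2r+\alpha), & \D v&=O(\|z\|+x^2),\label{eq:zv}\\
\D n&=-\tfrac12x^2G\nabla a+O(x^2r+\alpha), & \D x&=x\big(h+p+\theta(\lambda-p)+O(r^2)\big).\label{eq:nx}
\end{align}
Moreover $\rad^2\asymp a+r^2$, and
\begin{equation}\label{eq:eigs}
\lambda_j(H(\bar w))-\tfrac2\eta=h+\lambda_j(\cA_nz)+O(r^2),\qquad j\le k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Fast variables.} Put $\nu=\bar w-y$. Taylor expansion gives
\begin{equation}\label{eq:center}
\D\bar w=-H(y)\nu-\tfrac12x^2\nabla^3L(\bar w)[u,u]+O(\|\nu\|^2+x^4+\alpha).
\end{equation}
On the normal space at $y$ we have $H(y)\succeq cI$. For the scheme we also have $\|I-\rho H(y)\|\le1-c$ there, because $\rho S_*\le2/K<2$. Bounding the later distance to $\cM$ by the distance to the current point $y$, we obtain $\D\|\nu\|\le-c\|\nu\|+Cx^2$.

Suppose that $\|u^\perp\|\le\bar r$. Then $q=S_*+O(\bar r)$, while the eigenvalues of index above $k$ have absolute value at most $S_*-c$. With a frozen center and $\alpha=0$, both direction updates therefore contract $u^\perp$ at a fixed rate. Accounting for the motion of the center and for $\alpha$ gives
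\[
\D\|u^\perp\|\le-c\|u^\perp\|+C(\|\D\bar w\|+\alpha)\le-c\|u^\perp\|+C(\|\nu\|+x^2).
\]
So $e=C'\|\nu\|+\|u^\perp\|$, with $C'$ large, satisfies $\D e\le-c'e+Cx^2$ for some $c'>0$, which we may take with $c'\rho\le1$. Since $|R-2/\eta|\le C(\bar r+\bar\delta)$, we also have $\D(x^2)\ge-c'x^2/2$. For large $C''$ it follows that
\[
\D(e-C''x^2)\le-c'(e-C''x^2).
\]
By admissibility $e-C''x^2$ starts negative, so it stays nonpositive. Since $C''\bar r^2<\bar r$, the bound $\|u^\perp\|\le\bar r$ persists. This proves the three $O(x^2)$ bounds, and the claim on $\rad$.

\emph{Direction and magnitude.} Now $u=U(y)v+O(x^2)$, and the Hessian $\widetilde H$ of $L+\alpha f$ at $\bar w$ is $H(y)+O(x^2)$. By \eqref{eq:M}, we obtain \eqref{eq:eigs} for both $H(\bar w)$ and $\widetilde H$, together with
\[
q-\tfrac2\eta=h+p+O(r^2),\qquad (\widetilde H-qI)u=O(\|z\|+x^2).
\]
Since $\|\widetilde Hu\|^2=q^2+\|(\widetilde H-qI)u\|^2$, we have $R_{\mathrm{norm}}=q+O(r^2)$. This gives the equation for $x$. The bound on $\D v$ follows from $\D u=O(\|(\widetilde H-qI)u\|)$ and $\D\bar w=O(x^2)$.

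\emph{Center.} The differential at $y$ of the projection onto $\cM$ is the orthogonal projection onto $T_y\cM$, which annihilates $H(y)\nu$. By \eqref{eq:center}, up to $O(x^4+\alpha)$, the coordinates thus move by the tangential part of $-\frac12x^2\nabla^3L(y)[Uv,Uv]$. For a tangent derivative $\partial$,
\[
v^\top(\partial M)v=(Uv)^\top(\partial H)(Uv)+2v^\top(\partial U)^\top UMv .
\]
The matrix $(\partial U)^\top U$ is skew and $M$ is scalar up to $O(\|z\|)$, so the last term is $O(\|z\|)$. The tangential part of $\nabla^3L(y)[Uv,Uv]$ is therefore the Riemannian gradient of $v^\top Mv$, up to $O(\|z\|)$. By Lemma~\ref{lem:coord}, this gradient has coordinates $(G\nabla a,b)+O(\|z\|)$.
\end{proof}

\subsection{An energy that detects the lag}

Equations \eqref{eq:zv} and \eqref{eq:nx} give
\[
\D\|z\|^2=x^2\big(-p+O(r^2)\big)+O(\alpha r),\qquad \D\tfrac{x^2}2=x^2\big(h+p+\theta(\lambda-p)+O(r^2+h^2)\big).
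\]
For a fixed $\tau<1$, the energy $E_\tau=\frac12x^2+(1-\tau)\|z\|^2$ therefore satisfies
\begin{equation}\label{eq:E}
\D E_\tau=x^2\big(h+\tau\lambda+(\theta-\tau)(\lambda-p)+O(r^2+h^2)\big)+O(\alpha r).
\end{equation}
The terms in $\lambda$ and $p$ vanish at $z=0$, however large $x$ is. But $b$ never vanishes, so $z$ cannot stay there. We record this with a small cross term, in the manner of hypocoercivity estimates \citep{villani2009}.

\begin{lemma}\label{lem:energy}
Let $k\ge2$, $\theta\ne0$, and $\tau=\min(\theta,\frac12)$. There are $\beta,c_1>0$ such that
\[
W=E_\tau-\sgn(\theta)\,\beta\,\frac{p\,x^2}{r}
\]
satisfies $W\asymp r^2$ and
\begin{equation}\label{eq:key}
\sgn(\theta)\,\big(\D W-hx^2\big)\ \ge\ x^2\big(c_1r-\tfrac12|h|\big).
\end{equation}
\end{lemma}

\begin{proof}
Both $\D b$ and $z^+$ are $O(\|z\|+x^2)$. Hence, by \eqref{eq:zv} and \eqref{eq:geom}, there is $\mu>0$ with
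\[
\D p=\langle b,\D z\rangle+\langle\D b,z^+\rangle=-\tfrac12x^2\|b\|^2+O\big(x^2(r+\omega)+\|z\|^2\big)\le-\mu x^2+C\|z\|^2 .
\]
Next, $|\D x|$ and $|\D r|\le|\D x|+\|\D z\|$ are at most $Cx(|h|+r)$. In particular,
\begin{equation}\label{eq:ratio}
x^+/x\ \text{ and }\ r^+/r\ \text{ lie in }[\tfrac12,2],
\end{equation}
and $\chi=x^2/r$ satisfies $|\D\chi|\le C\chi(|h|+r)$. Using $|p^+|\le C(\|z\|+x^2)$ and $x^2/r\ge r-\|z\|$, we find
\begin{align*}
\D(p\chi)=\chi\,\D p+p^+\D\chi&\le x^2\Big(-\mu\frac{x^2}r+C\frac{\|z\|^2}r+C(\|z\|+x^2)\frac{|h|+r}r\Big)\\
&\le x^2\Big(-\frac\mu2r+C_1\|z\|+C_1|h|\Big).
\end{align*}
If $\theta>0$ then $0<\tau\le\theta$, and if $\theta<0$ then $\tau=\theta$. In both cases \eqref{eq:geom} gives
\[
\sgn(\theta)\big(\tau\lambda+(\theta-\tau)(\lambda-p)\big)\ge|\tau|\lambda\ge c_2\|z\| .
\]
By \eqref{eq:E}, the left-hand side of \eqref{eq:key} is thus at least
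\[
x^2\Big((c_2-\beta C_1)\|z\|+\frac{\beta\mu}2r-\beta C_1|h|-C(r^2+h^2+\omega r)\Big).
\]
Choose $\beta$ so that $\beta C_1\le\min(c_2,\frac14)$ and $W\asymp r^2$. The latter is possible because $|p\chi|\le Cx^2$. For small $\bar r,\bar\delta,\omega$, we obtain \eqref{eq:key} with $c_1=\beta\mu/4$.
\end{proof}

The motion of the direction inside the top eigenspace enters this proof only through the speed limit on $v$ in \eqref{eq:zv}. This is why no fixed $\gamma$ or $K$ removes the effect.

\subsection{Over-reading: proof of Theorem~\ref{thm:over}}

\paragraph{An invariant region.} For a small constant $\kappa>0$, chosen before $\bar r$, let $\mathcal C=\{h+\kappa\sqrt W\ge0\}$. In $\mathcal C$ we have $h\ge-C\kappa r$, so \eqref{eq:key}, \eqref{eq:eigs} and \eqref{eq:geom} give
\begin{equation}\label{eq:inC}
\D W\ge\tfrac12c_1x^2r,\qquad S(\bar w)-\tfrac2\eta\ge c\|z\|-C(\kappa+\bar r)r .
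\end{equation}
The constants here do not depend on $\kappa$, and the second bound also holds for the sharpness of $L+\alpha f$. By \eqref{eq:ratio}, the first bound yields $\D\sqrt W\ge cx^2$. On the other hand $|\D h|\le C\bar rx^2$, since $\nabla a=O(\bar r)$ and $\D n=O(x^2)$. For small $\bar r$, the quantity $h+\kappa\sqrt W$ is therefore strictly increasing in $\mathcal C$. So a trajectory that starts in $\mathcal C$ stays there, with $W$ increasing, as long as \eqref{eq:standing} holds.

Outside $\mathcal C$ we have $-\delta\le h<-\kappa\sqrt W$, and hence $x\le r\le C\delta/\kappa$. By \eqref{eq:eigs} and \eqref{eq:geom}, it follows that $S-2/\eta\le C\delta/\kappa$ and $\lambda_k(H)-2/\eta\le-\kappa\sqrt W+Cr^2<0$. Each condition in \eqref{eq:trigger}, with a large enough constant, therefore places the initial state in $\mathcal C$.

\paragraph{Part (a).} Here $\D x=(S-2/\eta)x$, which is positive by \eqref{eq:inC} whenever $x\le\|z\|$. Since $W$ increases, $r\ge cx_0$. Thus $x$ can decrease only when $x\ge r/\sqrt2\ge cx_0/\sqrt2$. With \eqref{eq:ratio}, this gives $x\ge c_3x_0$. If $\alpha\le\omega c_3^2x_0^2/2$, the second condition in \eqref{eq:standing} therefore persists until expulsion.

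Let $F=xW$, so that $F\le Cr^3$. By \eqref{eq:inC} and \eqref{eq:ratio},
\[
\D F=W\,\D x+x^+\D W\ge F\Big(c\|z\|+c\frac{x^2}r-C(\kappa+\bar r)r\Big)\ge cFr\ge cF^{4/3},
\]
where we used $\|z\|+x^2/r\ge r$. Hence $\D(F^{-1/3})\le-c$. For the scheme, this step uses $(1+t)^{-1/3}\le1-t/6$ on $[0,1]$. As $F^{-1/3}$ is positive and initially at most $C/x_0$, the trajectory is expelled by time $C/x_0$.

\paragraph{Part (b).} If the trajectory is captured, then in the limit $x=0$ and $\|z\|=r>0$, since $W$ increases. By \eqref{eq:inC}, the limiting sharpness exceeds $2/\eta$.

\paragraph{Part (c).} Let $\rad_0\le c_4\delta$ with $c_4$ small. While $\rad\le2c_4\delta$, equation \eqref{eq:nx} gives $\D x\le-\delta x/2$. So $x$ decays exponentially, and the center travels at most $C\int x^2\le Cx_0^2/\delta<c_4\delta$. The bound on the radius thus persists, and the center converges to a point of $\cM$ with $S\le S_*+Cc_4\delta<2/\eta$. \qed

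\subsection{Exact reading and under-reading: proofs of Theorems~\ref{thm:exact} and~\ref{thm:under}}

Here $\alpha=0$. By \eqref{eq:nx} and Lemma~\ref{lem:coord},
\[
\D a\le x^2\big(-ca+C\sqrt a\,r+Cx^2\big)\le x^2\big(-c_5a+Cr^2\big).
\]
Put $\Lambda=3/c_5$. We will use that a trajectory which is not expelled and has $\int x^2<\infty$ is captured. Indeed, $\bar w$ converges because $\D\bar w=O(x^2)$, and $x\to0$ because $\D x$ is bounded. The limit lies in $\cM$ by Lemma~\ref{lem:reduce}.

\paragraph{Theorem~\ref{thm:exact}.} Under its hypotheses, $\theta(\lambda-p)=0$. Let $V=E_0+\Lambda a\asymp\rad^2$. Equation \eqref{eq:E} with $\tau=0$, and the bound $Ch^2\le(a+\delta)/2$, give
\[
\D V\le x^2\big(-\tfrac\delta2+Cr^2\big)\le x^2\big(-\tfrac\delta2+C_2V\big).
\]
If initially $V\le\delta/(4C_2)$, then $\D V\le-\delta x^2/4$ at all times. This bounds both the radius and $\int x^2$. \qed

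\paragraph{Theorem~\ref{thm:under}.} Let $V=W+\Lambda a\asymp\rad^2$. Since $h+|h|/2\le\frac32a-\frac12\delta$, Lemma~\ref{lem:energy} gives
\[
\D V\le x^2\big(-\tfrac\delta2-\tfrac32a-c_1r+Cr^2\big)\le-cx^2V .
\]
So $V$ decreases and $\rad_t\le C\,\rad_0$, which is below $\bar r$ if $\rad_0$ is small. If $\int x^2<\infty$, the trajectory is captured. Otherwise $V\to0$, and it is captured at $w_*$. \qed

\section{Discussion}
\label{sec:discussion}

In our setting, the misalignment between the oscillation and the top eigenvector has an effect of first order in the magnitude. The sign with which it enters the sensor decides whether it drives the oscillation or damps it.

\paragraph{Consequences for the model.} A self-stabilization theorem for Edge Flow must either exclude the landscapes studied here or change the sensor. Reading $u^\top Hu$ is the natural change, and costs nothing. It agrees at leading order with the implementation of \citet{marion2026}, and with the descent--ascent form of Rod Flow \citep{regis2026b}.

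\paragraph{Scope.} The results are local and concern admissible initial states, without a floor on $x$. They do not describe a trajectory after its expulsion, nor how often the failure occurs in large networks. Assumption~\ref{ass:main} excludes continuous families of flattest points, such as those created by rotation symmetry in matrix factorization.

\paragraph{Methodological questions.} Separating the direction from the magnitude gives a freedom that GD lacks, and Theorem~\ref{thm:under} shows that it can be used to advantage. The price is that the sensor needs the sharpness itself. Can the same radius be reached with a fixed number of Hessian--vector products per step?

\appendix

\section{Stability of the Limit}
\label{app:limit}

We prove Proposition~\ref{prop:ae}. The strategy is the familiar one for avoiding saddles \citep{lee2019}. We give a direct cone argument because $S$ is only Lipschitz and $u$ need not converge.

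\paragraph{The direction approaches an eigenspace.} Take a trajectory from Theorem~\ref{thm:exact} or~\ref{thm:under} whose limit $y_\infty$ is unstable, and let $H_\infty=H(y_\infty)$. Since $y_\infty\ne w_*$, the proofs of these theorems give $\int x^2<\infty$. We have
\[
\D q\ge c\,\|(H(\bar w)-qI)u\|^2-Cx^2 .
\]
For the flow this follows by differentiation. For the scheme, $H+sI\succ0$ when $\bar r$ is small. Writing $m_j=u^\top(H+sI)^ju$, a power step at a frozen center raises $q$ by $m_3/m_2-m_1\ge(m_2-m_1^2)/m_1$, by the Cauchy--Schwarz inequality.

It follows that $q$ converges to some $q_\infty$ and that $\|(H-qI)u\|^2$ is integrable. This last quantity has a bounded rate of change, so $(H_\infty-q_\infty I)u\to0$. The state thus approaches the compact set
\[
\mathcal K=\{(y_\infty,u,0):\ \|u\|=1,\ H_\infty u=q_\infty u\}.
\]
The sensor takes a constant value $R_\infty$ on $\mathcal K$, and $R_\infty\le2/\eta$ because $x\to0$. Therefore $q_\infty<S(y_\infty)$, since otherwise $R_\infty=S(y_\infty)>2/\eta$.

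\paragraph{Few states stay near $\mathcal K$.} In this paragraph constants may depend on $\mathcal K$. Let $\Delta=(\Delta\bar w,\Delta u,\Delta x)$ be the difference of two trajectories that stay forever within $\epsilon$ of $\mathcal K$. Then
\begin{align*}
\D\Delta\bar w&=-H_\infty\Delta\bar w+O(\epsilon\|\Delta\|),\qquad \D\Delta x=(R_\infty-\tfrac2\eta)\Delta x+O(\epsilon\|\Delta\|),\\
\D\Delta u&=\gamma'(H_\infty-q_\infty I)\Delta u+O(\|\Delta\bar w\|+\epsilon\|\Delta\|),
\end{align*}
where $\gamma'=\gamma$ for the flow and $\gamma'=1/(\rho(q_\infty+s))$ for the scheme. The last equation uses that, on unit vectors within $\epsilon$ of the eigenspace, $u^\top H_\infty u$ and $\|(H_\infty+sI)u\|$ are $O(\epsilon)$-Lipschitz.

Let $P$ be the projector onto the top eigenspace of $H_\infty$, and let $S'$ be the next distinct eigenvalue. Set $g_1=\gamma'(S(y_\infty)-q_\infty)$ and $g_2=\gamma'(S'-q_\infty)$, so that $g_1>g_2\ge0$. Define
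\[
b_1=\|P\Delta u\|,\qquad b_2=\epsilon^{-1/2}\|\Delta\bar w\|+|\Delta x|+\|(I-P)\Delta u\| .
\]
For small $\epsilon$,
\[
\D(b_1-b_2)\ge g_1b_1-g_2b_2-C\sqrt\epsilon\,(b_1+b_2)\ge\tfrac12(g_1+g_2)(b_1-b_2).
\]
As $b_1$ is bounded, we must have $b_1\le b_2$ initially. Write $u=\zeta+\sqrt{1-\|\zeta\|^2}\,e$, with $\zeta=Pu$ small and $e$ a unit vector in $\ker P$. Two states with the same $(\bar w,x,e)$ and different $\zeta$ have $b_1>b_2$. So for each $(\bar w,x,e)$, at most one $\zeta$ gives a trajectory that stays within $\epsilon$ of $\mathcal K$. By Fubini's theorem, such states form a null set.

\paragraph{Conclusion.} Shrink each of these neighborhoods to a finite union of sets from a countable basis that still covers $\mathcal K$. Only countably many neighborhoods then occur. Hence there is one null set that every trajectory with an unstable limit visits at an integer time, or after finitely many steps.

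It remains to see that preimages of null sets are null. The time-one map of the flow is locally bi-Lipschitz. For the scheme, consider a state $(w_*,u,0)$ with $u$ in the top eigenspace. Near it, the update is a smooth map plus a map with arbitrarily small Lipschitz constant. The differential of the smooth map is block triangular. Its diagonal blocks are $I-\rho H(w_*)$, the scalar $1-\rho\delta$, and the differential of the shifted power step. All three are invertible for small $\delta$ when $K>2$ and $s>0$. For small $\bar r$ and $\bar\delta$, the update is therefore locally bi-Lipschitz on the region visited by our trajectories. \qed

\section{Comparison with Gradient Descent}
\label{app:gd}

We use the classical energy of descent--ascent dynamics \citep{arrow1958}, with the usual normal form correction for the quadratic term.

\begin{lemma}\label{lem:gd}
Let $w_\circ\in\cM$ with $S(w_\circ)>0$, and let $\delta_\circ=2/\eta-S(w_\circ)\ge0$ be small. Near $w_\circ$ there is a smooth $V\asymp\|w-w_\circ\|^2$ such that, with constants independent of $\delta_\circ$,
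\[
V(w-\eta\nabla L(w))-V(w)\le\big(-c\delta_\circ+CV(w)\big)\dist(w,\cM)^2 .
\]
\end{lemma}

\begin{proof}
Define $U$ and $\cA$ at $w_\circ$ as in \eqref{eq:A}. Use tubular coordinates $(y,\xi,\zeta)$ centered at $w_\circ$. Here $y$ is a chart of $\cM$ that is isometric at the origin. The vectors $\xi$ and $\zeta$ are orthonormal normal coordinates, for the top group of eigenvalues and for the other positive ones. Put $\ell=\|w-w_\circ\|$ and $e=\ell\|\xi\|^2+\|\xi\|\|\zeta\|+\|\zeta\|^2$. Expand the GD map in $(\xi,\zeta)$, and freeze its quadratic coefficients at $y=0$. This gives, for a quadratic map $B$,
\begin{align*}
y^+&=y-\tfrac\eta2\cA^*(\xi\xi^\top)+O(e),\qquad \|\zeta^+\|\le(1-c)\|\zeta\|+C\|\xi\|^2,\\
\xi^+&=-\xi-\eta(\cA y-\delta_\circ I)\xi+B(\xi)+O(e+\ell^2\|\xi\|).
\end{align*}
Let $Q(\xi)=\langle\xi,B(\xi)\rangle$, an odd cubic. Up to errors $O(\ell e+\delta_\circ^2\|\xi\|^2)$, the increments of $\|y\|^2$, $\|\xi\|^2$ and $Q$ are respectively
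\[
-\eta\,\xi^\top(\cA y)\xi,\qquad 2\eta\,\xi^\top(\cA y-\delta_\circ I)\xi-2Q,\qquad -2Q .
\]
Hence $V=\|y\|^2+\frac12(\|\xi\|^2-Q)+\|\zeta\|^2$ has increment at most
\[
-\eta\delta_\circ\|\xi\|^2-c\|\zeta\|^2+C(\ell e+\delta_\circ^2\|\xi\|^2).
\]
Apply Young's inequality to $\ell\|\xi\|\|\zeta\|$, and use $\dist(w,\cM)^2=\|\xi\|^2+\|\zeta\|^2$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:gd}.} For (a), take $w_\circ=w_*$; the case $\delta=0$ is trivial. If $CV(w_0)\le c\delta/2$, then $V$ decreases and $\sum_t\dist(w_t,\cM)^2<\infty$. Since $y^+-y=O(\dist(w,\cM)^2)$, the iterates converge to a point of $\cM$.

For (b), take the loss \eqref{eq:cubic}. Then $\eta=2/(1+\delta)\in[1,2]$, and GD reads $\xi^+=-\xi-\eta(z\xi^*-\delta\xi)$ and $z^+=z-\frac\eta2\xi^2$. For $V=|z|^2+\frac12|\xi|^2$,
\[
V^+-V=-\eta\delta|\xi|^2+\tfrac{\eta^2}2|z\xi^*-\delta\xi|^2+\tfrac{\eta^2}4|\xi|^4\ge\eta|\xi|^2\big(\tfrac14V-2\delta\big),
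\]
where we used $(|z|-\delta)^2\ge\frac12|z|^2-\delta^2$. If $\|w_0\|>4\sqrt\delta$, then $V$ starts above $8\delta$ and never decreases. Every stable minimizer has $V\le\delta^2\le8\delta$. \qed

\paragraph{Proof of Corollary~\ref{cor:drift}.} The dimension condition means that $\dim\cN\ge1$. Since $a\asymp\|n\|^2$, there is a point $w_\circ\in\cN$ with $a=\delta$, at distance $O(\sqrt\delta)$ from $w_*$. The initial state is admissible, satisfies the third condition in \eqref{eq:trigger}, and has $\alpha=x_0^2/A^2$. So Theorem~\ref{thm:over}(a) applies.

For GD, use Lemma~\ref{lem:gd} at $w_\circ$ with $\delta_\circ=0$. The term $\alpha f$ moves each iterate by $O(\alpha)$ and $\sqrt V$ is Lipschitz, so
\[
\sqrt{V^+}\le\sqrt V+CV^{3/2}+C\alpha .
\]
For small $\alpha$, induction gives $\sqrt{V(w_j)}\le\sqrt{V(w_0)}+2C\alpha j=O(\sqrt\alpha)$ for all $j\le T/\eta$. \qed

\section{Details on the Diagonal Linear Network}
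\label{app:network}

Let $X_1,\dots,X_4$ be the columns of the data matrix in \eqref{eq:network}, and let $J$ be the Jacobian of the residual. It has rank two at $w_*$, so the zero set of $L$ is locally a manifold $\cM$ of dimension six, on which $H=J^\top J$. Coordinates on $\cM$ are $e=a-b\in\R^4$ and $(t_1,t_2)$, where
\[
a\odot b=(4,4,1,1)+t_1(4,4,-1,-1)+t_2(1,-1,-1,1).
\]
Take the frame $U=J^\top(JJ^\top)^{-1/2}$. Since $a_j^2+b_j^2=2a_jb_j+e_j^2$,
\[
M=JJ^\top=\sum_j(a_j^2+b_j^2)X_jX_j^\top=80I-24\begin{pmatrix}2t_1&t_2\\t_2&-2t_1\end{pmatrix}+\sum_je_j^2X_jX_j^\top .
\]
The range of $\cA$ is thus the space of traceless matrices, so $P_*=I$. Quadratic growth follows from $S\ge80+24\sqrt{4t_1^2+t_2^2}$ and $S\ge\frac12\tr M\ge80+\frac52\|e\|^2$. Our results, including Corollary~\ref{cor:drift}, therefore apply for all $\eta$ slightly below $1/40$.

Now perturb the residual by a function that is small in $C^\infty$ near $w_*$. By the implicit function theorem, $\cM$ and $\cN$ persist, and the function $a(n)$ of Lemma~\ref{lem:coord} keeps a nondegenerate local minimum. At that point, the range of $\cA$ is a hyperplane close to the original one, so its normal is still positive definite. Quadratic growth follows from \eqref{eq:M} and \eqref{eq:geom}. Assumption~\ref{ass:main} therefore still holds, with $k=2$.

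\end{document}
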